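# On the Best MSE of LASSO-Type Recovery over All Real Measurement Matrices and Convex Data Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-orthonormal matrices have the smallest LASSO mean squared error (MSE) among the ensembles compared by Wen, Zhang, Wong, Chen and Yuen. We ask how much remains to be gained when the matrix is arbitrary, subject to the same power constraint, and the squared residual may be replaced by any convex data fit. We treat real Bernoulli–Gaussian signals in Gaussian noise of variance $\sigma^2$, and charge an estimator for its worst minimizer. We first prove a finite-size lower bound in terms of scalar soft thresholding. It gives the exact large-system optimum at low signal-to-noise ratio, where undersampled Haar row-orthonormal matrices are strictly suboptimal, and a closed-form bound at low noise. We then consider $M$ measurements of very sparse signals at low noise, with $k$ of $N$ entries nonzero on average and $2k\log(N/k)/M\to u$. For columns of asymptotically equal norm and $u<1$, the best MSE is $(e^u-1+o(1))\sigma^2$, under a mild size condition. Unequal column norms gain less than $0.09$ dB. The optimum is attained by Haar row-orthonormal matrices with an explicit convex constraint, which has exponentially many linear inequalities. It stays bounded up to the recovery threshold $u=1$, where the least-squares value $\sigma^2u/(1-u)$ diverges.

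## I. Introduction

Consider the reconstruction of a sparse vector $x^0\in\mathbb R^N$ from $M\le N$ measurements
$$y=Ax^0+\sigma w, \tag{1}$$
where $w$ is standard Gaussian. The LASSO [2] returns
$$\hat x\in\operatorname*{argmin}_x\Big\{\tfrac1\lambda\|y-Ax\|^2+\|x\|_1\Big\}. \tag{2}$$

In the presence of noise, the accuracy of (2) depends on the matrix, and orthonormal rows do better than i.i.d. Gaussian entries [3], [4]. Wen *et al.* [1] used the replica method to compute the MSE for arrays of Haar blocks, in both the complex and the real setting. At equal power, the single Haar row-orthonormal matrix, which they call Type-A, was the best of the designs they compared.

Let $\rho$ be the fraction of nonzero entries and let $\alpha=M/N$. With $Z$ standard Gaussian, put
$$D=D(\rho)=\min_{\theta\ge0}\big\{\rho(1+\theta^2)+(1-\rho)\,\mathbb E(|Z|-\theta)_+^2\big\}.$$
In the real setting and for $\alpha>D$, the tuned Type-A error at low noise is
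$$\sigma^2\,\frac{D(1-D)}{\alpha-D}. \tag{3}$$
This was proved for the constrained form of LASSO in [5]. The i.i.d. Gaussian value lacks the factor $1-D$ [6]. We use (3) only as a benchmark.

A comparison of ensembles does not tell us how far (3) is from the best possible value. Celentano and Montanari [7] proved lower bounds for convex penalized least squares with Gaussian matrices. Tan, Yang and Rush [8] obtained such bounds for separable penalties and right-rotationally invariant matrices, and showed that a flat spectrum minimizes their bound. Both works allow more general penalties than we do, but they require a rotationally invariant design and a quadratic data fit. For arbitrary matrices, Bellec [9] bounded the LASSO prediction error from below in terms of the compatibility constant and the tuning parameter. Pathak and Ma [10] exhibited designs on which every tuning is suboptimal. These results do not identify the best MSE over all matrices.

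We study that quantity here. Our contributions are as follows.

- For every matrix and convex data fit, each coordinate of the $\ell_1$ estimate is at best as accurate as tuned soft thresholding in an explicit scalar channel. At low signal-to-noise ratio (SNR), this gives the exact large-system optimum.
- For fixed $\rho<\alpha$ and $\sigma\to0$, no matrix of the same power as Type-A brings the MSE below $(1-o(1))\sigma^2D(1-\rho)/(\alpha-\rho)$.
- For very sparse signals at low noise, (3) becomes $\sigma^2u/(1-u)$, where $u=\lim D/\alpha<1$. We show that Type-A matrices achieve $\sigma^2(e^u-1)$ with a different convex data fit, in sufficiently large systems. No matrix with equal column norms does better with any convex data fit.

Several ingredients have precedents. Following the LASSO along a line in data space is a device of selective inference [12]. Our low-noise bound uses Welch's inequality [13], and its factor $(1-\rho)/(\alpha-\rho)$ is the MANOVA noise amplification studied in [14]. Capacity arguments give familiar converses for support recovery [15], [16]. They do not apply directly here, because our amplitudes are far above the noise level, so we first use a property of $\ell_1$ estimators to lower the amplitudes. Our construction combines a constraint resembling the Dantzig selector [11] with a minimum-distance estimate of the kind used for sparse superposition codes [17].

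Section II formulates the problem, Section III states the results, Section IV discusses their consequences, and Section V concludes. The longer proofs are in the appendices.

*Notations*—The $j$th column of $A$ is $a_j$, and $A_S$ consists of the columns indexed by $S$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|x\|_0$ is the number of nonzero entries, and $(t)_+=\max(t,0)$. Logarithms are natural. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

All vectors and matrices are real. In (1), $\sigma>0$, and the entries of $x^0$ are i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho<1$. They are independent of $w$. We write $S$ for the support of $x^0$, and set $k=\rho N$ and $L=\log(1/\rho)$.

Following [1], we impose the power constraint
$$\operatorname{tr}(AA^T)\le M. \tag{4}$$
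A Type-A matrix consists of $M$ rows of a Haar orthogonal $N\times N$ matrix.

A *convex data fit* is a lower semicontinuous convex function $\ell:\mathbb R^M\to[0,\infty]$ such that, for every $y$, some $x$ has $\ell(y-Ax)<\infty$. It may depend on $A$, $\rho$ and $\sigma$. The associated estimator is
$$\hat x\in\operatorname*{argmin}_x\{\ell(y-Ax)+\|x\|_1\}. \tag{5}$$
This class contains (2) for every $\lambda$, its preconditioned and square-root versions, and the Dantzig selector. When $A$ has full row rank, it also contains basis pursuit with a residual constraint.

The minimizers in (5) form a nonempty compact set. We define
$$\mathsf{mse}(A,\ell)=\frac1N\,\mathbb E\max_{\hat x}\|\hat x-x^0\|^2,$$
with the maximum taken over this set. When the minimizer is unique, this is the usual MSE.

By the *very sparse regime with load $u\in(0,\infty)$* we mean any sequence of problems along which
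$$\rho\to0,\qquad k\to\infty,\qquad \frac{2kL}{M}\to u,\qquad \frac{\sigma^2}{\rho}\to0. \tag{6}$$
Since $D(\rho)\sim2\rho L$, the Gaussian recovery threshold $\alpha=D$ corresponds to $u=1$.

## III. Analytical Results

All our lower bounds start from one observation: the optimality condition of (5) involves only the residual and the signs of the estimate. We state it for a weighted norm $\|x\|_\omega=\sum_j\omega_j|x_j|$ with positive weights.

**Lemma 1.** *Suppose that $\hat x$ minimizes $\ell(y-Ax)+\|x\|_\omega$, and that $\operatorname{sign}x'_j=\operatorname{sign}\hat x_j$ for all $j$. Then $x'$ is a minimizer for the data $y'=y+A(x'-\hat x)$.*

*Proof:* Put $g(x)=\ell(y-Ax)$. Optimality means $0\in\partial g(\hat x)+\partial\|\cdot\|_\omega(\hat x)$. The new data term is $g(x-x'+\hat x)$, whose subdifferential at $x'$ is $\partial g(\hat x)$. The subdifferential of the norm depends only on the signs. ∎

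It follows that, as $y$ moves parallel to $a_j$, the coordinate $\hat x_j$ behaves like a soft-thresholding function with a possibly asymmetric dead zone. The matrix and the data fit can only move the two ends of that zone.

Let $X$ have the law of one entry of $x^0$, independently of $Z$. Write $\eta(z;t)=\operatorname{sign}(z)(|z|-t)_+$ and define
$$R(\gamma)=\min_{0\le t\le\infty}\mathbb E\big(\eta(X+Z/\sqrt\gamma;t)-X\big)^2,\qquad R(0)=\rho.$$

**Proposition 1.** *Let $\gamma_j=a_j^T(\sigma^2I+A_{S\setminus j}A_{S\setminus j}^T)^{-1}a_j$. For every matrix $A$ and every convex data fit $\ell$,*
$$\mathsf{mse}(A,\ell)\ \ge\ \frac1N\sum_{j=1}^N\mathbb E R(\gamma_j)\ \ge\ \frac1N\sum_{j=1}^NR\big(\|a_j\|^2/\sigma^2\big). \tag{7}$$

*Proof:* See Appendix A. ∎

Undersampling limits the size of the $\gamma_j$, which leads to a closed form.

**Proposition 2.** *Fix $\rho<\alpha\le1$ and $\varepsilon>0$. There is $\sigma_1=\sigma_1(\rho,\alpha,\varepsilon)>0$ such that*
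$$\mathsf{mse}(A,\ell)\ \ge\ (1-\varepsilon)\,\sigma^2\,\frac{D(1-\rho)}{\alpha-\rho} \tag{8}$$
*for all $\sigma\le\sigma_1$, all dimensions with $M/N=\alpha$, all $A$ satisfying (4), and all convex data fits $\ell$.*

*Proof:* See Appendix B. ∎

We can also apply Lemma 1 to many coordinates at once. It lets us reduce each signal amplitude to about the size of its estimation error without changing the estimated support. The errors must therefore have enough energy to convey the support over a Gaussian channel.

**Proposition 3.** *In the regime (6), every sequence of matrices satisfying (4) and every sequence of convex data fits obey*
$$\liminf\frac{\mathsf{mse}(A,\ell)}{\sigma^2}\ \ge\ \frac4u\big(e^{u/2}-1\big)^2. \tag{9}$$
*If also $\max_j\|a_j\|^2\le(1+o(1))\alpha$, then*
$$\liminf\frac{\mathsf{mse}(A,\ell)}{\sigma^2}\ \ge\ e^u-1. \tag{10}$$

*Proof:* See Appendix C. ∎

To attain (10), fix $\delta>0$ and define
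$$\mathcal C=\big\{s\in\{0,\pm1\}^N:\ \|s\|_0\le k+k^{2/3},\ \ \|As\|^2\le(1+\delta)\alpha k\big\},$$
$$\mathcal K=\Big\{r:\ \|r\|^2\le(1+\delta)e^u\sigma^2M,\ \ \max_{s\in\mathcal C}\,\langle As,r\rangle\le(1+\delta)\sigma\sqrt{(e^u-1)\alpha kM}\Big\}.$$
The set $\mathcal K$ is a symmetric convex body. Let $\ell_\delta$ be $0$ on $\mathcal K$ and $\infty$ elsewhere. Then (5) becomes
$$\min_x\|x\|_1\quad\text{subject to}\quad y-Ax\in\mathcal K. \tag{11}$$

The important feature is the energy restriction in $\mathcal C$. Columns selected for their large correlation with the residual add coherently. The patterns they form therefore have unusually large energy, and we exclude those patterns from the test.

**Proposition 4.** *Assume (6) with $u<1$, and assume $k\ge\log^4(N/\sigma)$. Let $A$ be a Type-A matrix. There is a constant $C_u$ such that, for all sufficiently small $\delta>0$,*
$$\limsup\frac{\mathbb E_A\,\mathsf{mse}(A,\ell_\delta)}{\sigma^2}\ \le\ e^u-1+C_u\delta.$$

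*Proof:* See Appendix D. ∎

The size condition holds, in particular, when $N\to\infty$ is taken first, as in [1].

## IV. Discussions

### A. Fixed Sparsity

By Lemma 3 in Appendix E, the function $(\rho-R(\gamma))/\gamma$ is continuous and tends to zero at both ends of $(0,\infty)$. It is positive for large $\gamma$, because $R(\gamma)\le1/\gamma$. Let $c_*$ be its maximum and $\gamma_*$ its smallest maximizer.

**Corollary 1.**

*(a) If $M=N$ and all columns have norm at most one, the smallest MSE is $R(1/\sigma^2)$, at every noise level. LASSO with an orthogonal matrix attains it.*

*(b) If $\sigma^2\ge1/\gamma_*$, then under (4),*
$$\inf_{A,\ell}\mathsf{mse}(A,\ell)=\rho-c_*\alpha/\sigma^2+O(1/N),$$
*and LASSO attains this value. For fixed $\alpha<1$, Type-A matrices have a strictly larger MSE in the large-system limit, with every convex data fit.*

*Proof:* With an orthogonal matrix, LASSO is soft thresholding. Hence (a) follows from (7) and the monotonicity of $R$.

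For (b), insert $R(\gamma)\ge\rho-c_*\gamma$ into (7) to obtain the lower bound. To attain it, measure $n=\lfloor M/(\sigma^2\gamma_*)\rfloor\le M$ coordinates with an $n\times n$ orthogonal block multiplied by $\sigma\sqrt{\gamma_*}$. Set all other entries of $A$ to zero. Tuned LASSO then has MSE $\rho-c_*\gamma_*n/N$.

The squared column norms of a Type-A matrix converge uniformly to $\alpha$ in probability. Its limiting MSE is therefore at least $R(\alpha/\sigma^2)$. This exceeds $\rho-c_*\alpha/\sigma^2$ because $\alpha/\sigma^2<\gamma_*$. ∎

The matrix in (b) is a block array of the kind allowed in [1], with all gains but one set to zero. Thus Type-A is not always the best member of that family once unequal gains are used.

At low noise, the ratio of the benchmark (3) to the limiting bound in (8) is
$$1+\frac{(1-\alpha)(D-\rho)}{(1-\rho)(\alpha-D)}.$$
It equals one at $\alpha=1$. It also tends to one as $\rho\to0$ with $\alpha$ fixed. Near these cases, little can be gained by changing either the matrix or the data fit.

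### B. Very Sparse Signals

In the regime (6) we have $\log N=o(M)$. Hence a Type-A matrix satisfies the column condition of Proposition 3 with probability tending to one. Letting $\delta\to0$ slowly in Proposition 4 gives the following.

**Corollary 2.** *Assume (6), $u<1$ and $k\ge\log^4(N/\sigma)$. Over all convex data fits and all matrices satisfying (4) and $\max_j\|a_j\|^2\le(1+o(1))\alpha$, the best limiting value of $\mathsf{mse}/\sigma^2$ is $e^u-1$. Type-A matrices attain it.*

The ratio of (9) to (10) is $(4/u)\tanh(u/4)$, which exceeds $0.9796$ for $u<1$. Dropping the column condition therefore gains less than $0.09$ dB. Table I lists some values.

**Table I.** Limiting values of $\mathsf{mse}/\sigma^2$.

| $u$ | 0.25 | 0.5 | 0.75 | 0.9 | $\uparrow1$ |
|---|---|---|---|---|---|
| Type-A, benchmark (3) | 0.333 | 1.000 | 3.000 | 9.000 | $\infty$ |
| Type-A, estimator (11) | 0.284 | 0.649 | 1.117 | 1.460 | 1.718 |
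| Lower bound (9), all matrices | 0.284 | 0.645 | 1.104 | 1.435 | 1.683 |

In this regime, the divergence of (3) at the recovery threshold can be removed while keeping both the matrix and the $\ell_1$ objective. However, (11) has exponentially many constraints, and we do not claim an efficient algorithm for it. We also do not determine whether the quadratic data fit can reach $e^u-1$ with some other matrix.

## V. Conclusion

We have bounded the MSE of real $\ell_1$ recovery over all power-constrained matrices and all convex data fits.

- At low SNR, it is asymptotically optimal to measure a subset of the coordinates orthogonally and ignore the rest.
- At low noise and fixed sparsity, the Type-A value $D(1-D)/(\alpha-D)$ cannot be lowered past $D(1-\rho)/(\alpha-\rho)$.
- Under the assumptions of Corollary 2, Type-A matrices are optimal among equal-norm designs. Changing the data fit lowers $u/(1-u)$ to $e^u-1$, and no further.

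We leave open the complex setting, the exact optimum for $u\ge1$, and the gap between (3) and (8).

## Appendix A: Proof of Proposition 1

By Lemma 2, it suffices to treat a weighted problem whose minimizer $\hat x(y)$ is unique for almost every $y$. Fix $j$. If $a_j=0$, then $\hat x_j=0$, and this coordinate has risk $\rho=R(0)$. Assume that $a_j\ne0$.

Condition on $S\setminus j$. Then $y=a_jx^0_j+n$, where $n$ is independent of $x^0_j$ and is centered Gaussian with covariance
$$V=\sigma^2I+A_{S\setminus j}A_{S\setminus j}^T.$$
Define $z=a_j^TV^{-1}y/\gamma_j$ and $y_0=y-za_j$. The variable $z-x^0_j$ is centered Gaussian with variance $1/\gamma_j$. The vector $y_0$ is a linear function of $n$ that is uncorrelated with $z-x_j^0$. Hence $y_0$ is independent of $(x^0_j,z)$.

For almost every $y_0$, the minimizer at $y_0+ta_j$ is unique for almost every $t$. Let $f(t)$ be its $j$th coordinate at such points.

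Suppose that $f(t_0)>0$, and put $t_+=t_0-f(t_0)$. Applying Lemma 1 to coordinate $j$ gives $f(t)=t-t_+$ at every point of uniqueness $t>t_+$. Any other point where $f$ is positive gives the same $t_+$, as we see by comparing at large $t$. If $f$ is never positive, set $t_+=\infty$. The same argument applies to negative values, and so
$$f(t)=(t-t_+)_+-(t_--t)_+\quad\text{for almost every }t,\qquad t_-\le t_+. \tag{12}$$

Given $y_0$ and $S\setminus j$, the thresholds are constants. By Lemma 3(a), the conditional risk of $\hat x_j=f(z)$ is at least $R(\gamma_j)$. Averaging proves the first inequality in (7). The second follows because $\gamma_j\le\|a_j\|^2/\sigma^2$ and $R$ is nonincreasing. ∎

## Appendix B: Proof of Proposition 2

Take $\sigma<1$. Implied constants depend only on $\rho$ and $\alpha$. We may assume that $\mathsf{mse}\le\sigma^2D(1-\rho)/(\alpha-\rho)$.

Put $H=A^TA+\sigma^2I$. For an index set $S$ and $i,j\notin S$, define
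$$K_S=\sigma^2(\sigma^2I+A_SA_S^T)^{-1},\quad d_j(S)=\sigma^2+a_j^TK_Sa_j,\quad c_{ij}(S)=\frac{a_i^TK_Sa_j}{\sqrt{d_i(S)d_j(S)}}.$$
The $d_j(S)$ are the diagonal entries of the Schur complement of $H_{SS}$ in $H$. Consequently,
$$d_j(S\cup i)=d_j(S)\big(1-c_{ij}(S)^2\big)\ \ (i\ne j),\qquad \operatorname{tr}H_{SS}^{-1}=\sum_{j\in S}\frac1{d_j(S\setminus j)}. \tag{13}$$

Let $\mathbb E_p$ denote expectation when each index belongs to $S$ independently with probability $p$. We have $d_j(S\setminus j)=\sigma^2(1+\gamma_j)$ and $R(\gamma)\ge\rho/(1+\gamma)$. Proposition 1 therefore gives
$$\frac1N\sum_j\mathbb E_p\frac1{d_j(S\setminus j)}=O(1) \tag{14}$$
for $p=\rho$. Since $d_j$ decreases as $S$ grows, (14) also holds for $0\le p\le\rho$.

### B.1 A Differential Inequality

Let $f(p)=N^{-1}\sum_j\mathbb E_p\log d_j(S\setminus j)$. Differentiating the product measure and using (13), we obtain
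$$f'(p)=\frac1N\sum_{i\ne j}\mathbb E_p\log\big(1-c_{ij}(S\setminus\{i,j\})^2\big)\le-\frac{1}{N(1-p)^2}\,\mathbb E_p\!\!\sum_{i,j\notin S,\ i\ne j}\!\!c_{ij}(S)^2. \tag{15}$$

Set $Y=\sum_{i\notin S}K_S^{1/2}a_ia_i^TK_S^{1/2}/d_i(S)$. Let $\Pi$ project onto the eigenvectors of $K_S$ with eigenvalues greater than $\sigma$. For every $\theta>0$, the inequality $\|Y-\theta\Pi\|_F^2\ge0$ gives
$$\sum_{i,j\notin S}c_{ij}^2=\|Y\|_F^2\ge2\theta\operatorname{tr}(\Pi Y)-\theta^2\operatorname{rank}\Pi. \tag{16}$$

At least $|S|-\sigma\operatorname{tr}H_{SS}^{-1}$ eigenvalues of $H_{SS}$ are at least $\sigma$. Each of them corresponds to an eigenvalue of $K_S$ that is at most $\sigma$. By (13) and (14),
$$\mathbb E_p\operatorname{rank}\Pi\le N\big(\alpha-p+O(\sigma)\big).$$

The contribution of $i\notin S$ to $\operatorname{tr}(\Pi Y)$ is at least
$$\Big(1-\frac{\sigma^2+\sigma\|a_i\|^2}{d_i(S)}\Big)_+\ge1-\sqrt{\frac{\sigma^2+\sigma\|a_i\|^2}{d_i(S)}}.$$
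The Cauchy–Schwarz inequality, (4) and (14) then give $\mathbb E_p\operatorname{tr}(\Pi Y)\ge N(1-p-O(\sqrt\sigma))$.

Take $\theta=(1-p)/(\alpha-p)$ in (16), and remove the diagonal terms using $c_{ii}\le1$. Then (15) becomes
$$f'(p)\le-\frac1{\alpha-p}+\frac1{1-p}+O(\sqrt\sigma).$$
By concavity of the logarithm, $f(0)\le\log(\alpha+\sigma^2)$. Integration gives
$$f(\rho)\le\log\frac{\alpha-\rho}{1-\rho}+O(\sqrt\sigma). \tag{17}$$

### B.2 Completion of the Proof

Let $j$ be a uniformly random index, and put $h(\gamma)=(1+\gamma)R(\gamma)$. By Lemma 3(b), $h\ge\rho$ and $\liminf_{\gamma\to\infty}h(\gamma)\ge D$. By (14) and Markov's inequality, $\Pr(\gamma_j\le\Gamma)=O((1+\Gamma)\sigma^2)$ for every $\Gamma>0$. Hence $\mathbb E\log h(\gamma_j)\ge\log D-o(1)$ as $\sigma\to0$, uniformly in $N$ and $A$.

Proposition 1 and Jensen's inequality give
$$\frac{\mathsf{mse}}{\sigma^2}\ge\mathbb E\frac{h(\gamma_j)}{d_j(S\setminus j)}\ge\exp\big(\mathbb E\log h(\gamma_j)-f(\rho)\big).$$
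Together with (17), this proves (8). ∎

## Appendix C: Proof of Proposition 3

Pass to a subsequence along which $\mathsf{mse}/\sigma^2$ converges to its lower limit, which we may assume is finite. By Lemma 2, at a cost of $o(\sigma^2)$, we may work with a weighted problem whose minimizer is unique for almost every $y$.

Write $\xi=x^0-\hat x$ and $\beta_j=\|a_j\|^2/\alpha$. The $\beta_j$ have average at most one. Along a further subsequence, their empirical distribution converges weakly to a distribution function $F$ with mean at most one.

Fix a continuity point $b>0$ of $F$ with $\varphi=F(b)>0$, and let $U=\{j:\beta_j\le b\}$. We shall prove that
$$\Pr\Big(\sum_{j\in U}\beta_j\xi_j^2\le PN\sigma^2\Big)\to0\qquad\text{whenever }0<P<e^{u\varphi}-1. \tag{18}$$
Choose $\delta\in(0,\varphi)$ such that
$$\log(1+P+2\delta)+\delta<(\varphi-\delta)u. \tag{19}$$
Choose $\Lambda\to\infty$ so slowly that $\Lambda\le\log L$ and $t:=\Lambda\sigma/\sqrt\rho\to0$.

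### C.1 A Uniform Energy Bound

Put $\kappa=\sqrt L$ and $\Sigma=I+AA^T/\kappa$. Then $\log\det\Sigma\le M/\kappa=o(M)$ and $\|A^T\Sigma^{-1}A\|\le\kappa$.

Let $\Omega$ be the event that $|S|\le2k$, that $\|w\|^2\ge(1-\delta)M$, and that
$$\|\Sigma^{-1/2}(\sigma w+Av)\|^2\le(1+\delta)\sigma^2M+\sum_j\|a_j\|^2v_j^2 \tag{20}$$
for all $v$ supported on $S$ with $\|v\|_\infty\le2t$. We claim that $\Pr(\Omega)\to1$. Only (20) needs proof.

Expand its left side. Since $\Sigma\succeq I$, the noise term is at most $\sigma^2\|w\|^2$, and the diagonal terms sum to at most $\sum_j\|a_j\|^2v_j^2$.

The cross term is at most $4\sigma t\sum_{j\in S}|a_j^T\Sigma^{-1}w|$. Since $\sum_j\|a_j\|\le\sqrt{NM}$, this has expectation at most $4\Lambda\sigma^2\sqrt{kM}=o(\sigma^2M)$.

The remaining term is $v^TEv$, where $E$ is the off-diagonal part of $A^T\Sigma^{-1}A$. We have $\|E\|\le\kappa$, so $\|E\|_{\infty\to1}\le N\kappa$. Also, the $j$th column of $E$ has norm at most $\sqrt\kappa\|a_j\|$. By Lemma 4,
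$$\mathbb E\sup_v|v^TEv|\le Ct^2\big(\rho^2N\kappa+\rho^{3/2}\sqrt{\kappa NM}\big)=C\Lambda^2\sigma^2\big(k\kappa+\sqrt{\kappa kM}\big).$$
This is $o(\sigma^2M)$ because $k/M=O(1/L)$. Markov's inequality proves the claim.

### C.2 Lowering the Amplitudes

Let
$$T=\{j\in S\cap U:\ |\xi_j|\le t<|x^0_j|\}.$$
The expected number of indices with $|\xi_j|>t$ is $O(N\sigma^2/t^2)=o(k)$. The expected number with $0<|x^0_j|\le t$ is also $o(k)$. Hence $|T|\ge(\varphi-\delta)k$ with probability tending to one.

For $j\in T$ we have $\hat x_j\ne0$. Choose $v_j\in(t/L)\mathbb Z$ such that
$$0<\operatorname{sign}(\hat x_j)(v_j-\xi_j)\le t/L,$$
and set $v_j=0$ off $T$. Then $\|v\|_\infty\le2t$. For a given $T$, there are at most $(4L+1)^{|T|}$ possible vectors $v$.

Replace $\hat x_j$ by $v_j-\xi_j$ for each $j\in T$. This preserves all signs. By Lemma 1, the resulting vector is a minimizer for the data
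$$y'=Ax^0_{S\setminus T}+r,\qquad r=\sigma w+Av,$$
and its support contains $T$.

On the intersection of $\Omega$ with the event in (18),
$$\Big(\sum_j\|a_j\|^2v_j^2\Big)^{1/2}\le\sigma\sqrt{PM}+\frac tL\sqrt{2kb\alpha}=\sigma\sqrt{PM}+o(\sigma\sqrt M).$$
By (20), $r$ then lies in the ellipsoid
$$\mathcal E=\{r:\ r^T\Sigma^{-1}r\le(1+P+2\delta)\sigma^2M\}.$$
Its volume is at most $e^{o(M)}\big(2\pi e(1+P+2\delta)\sigma^2\big)^{M/2}$.

### C.3 Counting Supports

We take a union bound over deterministic disjoint sets $S'$ and $T$ with $S=S'\cup T$, and over the grid vectors $v$. If $|T|=n$ and $\rho\le1/2$, then
$$\Pr(S=S'\cup T)\le(2\rho)^n\Pr(S=S').$$
The amplitudes on $S'$ have the same law under both events.

Fix these amplitudes, $T$ and $v$. The minimizer at $y'$ is almost surely unique. Where $\|w\|^2\ge(1-\delta)M$, the density of $r$ is at most $(2\pi\sigma^2)^{-M/2}e^{-(1-\delta)M/2}$. The probability over $w$ of the situation in C.2 is therefore at most
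$$(2\pi\sigma^2)^{-M/2}e^{-(1-\delta)M/2}\int_{\mathcal E}\mathbf 1\big\{T\subseteq\operatorname{supp}\hat x(Ax^0_{S'}+r)\big\}\,dr.$$

By Lemma 2, the support in the integrand has at most $M$ elements for almost every $r$. The indicators thus sum to at most $\binom Mn$ over all $T$ of size $n$. Now sum over $v$, $T$ and $n$, and average over $S'$ and its amplitudes. The probability in (18) is at most
$$o(1)+\sum_{(\varphi-\delta)k\le n\le2k}\Big(\frac{2e\rho(4L+1)M}{n}\Big)^n\exp\Big(\frac M2\big[\log(1+P+2\delta)+\delta+o(1)\big]\Big).$$
The first factor in each summand is at most
$$\exp\big(-(\varphi-\delta)kL+O(k\log L)\big)=\exp\big(-(\varphi-\delta)uM/2+o(M)\big).$$
Thus (19) proves (18).

### C.4 Optimizing the Column Norms

If $\max_j\beta_j\le1+o(1)$, apply (18) with $b=2$ and $\varphi=1$. This gives (10).

In general, $\xi_j^2\ge\int_0^\infty\beta_j\xi_j^2\,\mathbf 1\{\beta_j\le b\}\,b^{-2}db$. Let $q$ be the quantile function of $F$. By (18) and Fatou's lemma,
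$$\liminf\frac{\mathsf{mse}}{\sigma^2}\ge\int_0^\infty\big(e^{uF(b)}-1\big)\frac{db}{b^2}=\int_0^1\frac{ue^{us}}{q(s)}\,ds.$$
Since $\int_0^1q\le1$, the Cauchy–Schwarz inequality bounds the last integral from below by
$$\Big(\int_0^1\sqrt u\,e^{us/2}ds\Big)^2=\frac4u\big(e^{u/2}-1\big)^2.$$
This is (9). ∎

## Appendix D: Proof of Proposition 4

Write $A=(GG^T)^{-1/2}G$, where $G$ is an $M\times N$ standard Gaussian matrix. Set
$$\bar A=A/\sqrt\alpha,\quad B=G/\sqrt M,\quad X=\sqrt\alpha\,x^0/\sigma,\quad P=e^u-1,\quad\tau=\sqrt{PM/k}.$$
Then $y/\sigma=\bar AX+w$. A residual $r$ in these units is feasible exactly when
$$\|r\|^2\le(1+\delta)(1+P)M,\qquad\langle\bar As',r\rangle\le(1+\delta)\tau k\ \ \text{for all }s'\in\mathcal C. \tag{21}$$

Let $J=\{j:|X_j|>\tau\}$ and $s=\operatorname{sign}(X_J)$. Fix $\theta\in(\sqrt u,1)$. In this appendix, a random estimate containing $o(\cdot)$ means that, for each fixed tolerance, the estimate eventually fails with probability at most $e^{-ck^{1/3}}$. These probabilities follow from Chernoff's bound and Lemma 5.

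### D.1 Preliminary Estimates

Since $\alpha\to0$, we have $B=Q\bar A$, where $Q=(GG^T/N)^{1/2}$ satisfies $\|Q-I\|=o(1)$. Since $k/M\to0$, all singular values of $[B_S,\ w/\sqrt M]$ are $1+o(1)$.

In the original units, the threshold $\tau$ equals $\sigma\sqrt{P/\rho}$, which tends to zero. Hence
$$|J|=k+o(k),\qquad|J|\le k+k^{2/3},\qquad\|X_{J^c}\|+\|\bar AX_{J^c}\|=o(\sqrt M).$$
In particular, $\|\bar As\|^2=k+o(k)$, and so $s\in\mathcal C$.

We also have
$$B^TBs=s+p+q,\qquad p_J=0,\quad\|p\|_\infty\le\theta,\quad\|q\|=o(\sqrt k). \tag{22}$$
On $J$, this follows from the singular value estimate. Off $J$, conditionally on $X$ and $B_J$, the entries of $B^TBs$ are i.i.d. centered Gaussian with variance $\nu=(u+o(1))/(2L)$. Let $p$ be these entries clipped to $[-\theta,\theta]$. The remainder has expected squared norm at most $N\nu e^{-\theta^2/(2\nu)}$, which is $o(k)$ because $\theta^2>u$. Gaussian concentration completes the proof of (22).

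### D.2 A Feasible Point

Put $r_*=w+\tau Bs$, so that $\|r_*\|^2=(1+P+o(1))M$. We claim that
$$\|r_*-\tau Bs'\|^2\ge(1-o(1))M \tag{23}$$
simultaneously for all $s'\in\{0,\pm1\}^N$ with $\|s'\|_0\le k+k^{2/3}$.

Condition on $X$, $w$ and $B_J$. Suppose that $s'$ has $n=tk$ nonzero entries off $J$. Then $t\le1+o(1)$ and $\|s-s'_J\|^2\ge n-o(k)$. Hence $z=w+\tau B(s-s'_J)$ satisfies
$$\|z\|^2\ge(1+Pt-o(1))M,$$
uniformly in $s'$. The vector $g=\tau Bs'_{J^c}$ is conditionally $\mathcal N(0,PtI)$, and therefore
$$\mathbb Ee^{-\|z-g\|^2/2}=(1+Pt)^{-M/2}\exp\Big(-\frac{\|z\|^2}{2(1+Pt)}\Big).$$
For fixed $\varepsilon>0$, Markov's inequality gives
$$\Pr\big(\|z-g\|^2\le(1-\varepsilon)M\big)\le(1+Pt)^{-M/2}e^{-\varepsilon M/2+o(M)}.$$

The number of patterns with a given $n$ is at most $3^{|J|}2^n\binom Nn\le e^{tuM/2+o(M)}$. By concavity, $\log(1+Pt)\ge t\log(1+P)-o(1)=tu-o(1)$. A union bound proves (23).

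For $s'\in\mathcal C$, we obtain from (23) that
$$2\tau\langle Bs',r_*\rangle=\|r_*\|^2+\tau^2\|Bs'\|^2-\|r_*-\tau Bs'\|^2\le(2+\delta+o(1))PM.$$
Thus $\langle Bs',r_*\rangle\le(1+\delta/2+o(1))\tau k$.

The residual of the point $X_J-\tau s$ differs from $r_*$ by $o(\sqrt M)$. Also, $\|\bar As'-Bs'\|=o(\sqrt k)$ uniformly on $\mathcal C$, and $\tau k=\sqrt{PkM}$. Hence this residual satisfies (21), and $X_J-\tau s$ is feasible.

### D.3 The Error of a Minimizer

Let $\hat X$ be any minimizer in the rescaled units, and let $r$ be its residual. Put $\Delta=X_J-\hat X$. By D.2,
$$\|X_J\|_1-\tau|J|\ge\|\hat X\|_1\ge\|X_J\|_1-\langle s,\Delta\rangle+\|\Delta_{J^c}\|_1. \tag{24}$$

The first constraint in (21) gives $\|\bar A\Delta\|=O(\sqrt M)$, and hence $\|r-w-B\Delta\|=o(\sqrt M)$. Apply the second constraint with $s'=s$, and use $\langle Bs,w\rangle=o(\tau k)$. We get
$$\langle Bs,B\Delta\rangle\le(1+\delta+o(1))\tau k.$$
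Combining this with (22) and (24) yields
$$(1-\theta)\|\Delta_{J^c}\|_1\le(\delta+o(1))\sqrt{PkM}+o(\sqrt k)\|\Delta\|. \tag{25}$$

Put $\epsilon=3\delta\sqrt P/(1-\theta)$, and take $\delta$ small enough that $\epsilon<1/2$. Let $\mathcal T$ be the set of unit vectors $(v,v_0)\in\mathbb R^N\times\mathbb R$ with $\|v_{J^c}\|_1\le\epsilon\sqrt k/2$. By (25), the vector $(\Delta,\sqrt M)$ is a positive multiple of an element of $\mathcal T$.

Clipping the Gaussian coordinates in $J^c$ at $2\sqrt L$ bounds the Gaussian width of $\mathcal T$ by
$$\sqrt{|J|+1+N\rho^2}+\epsilon\sqrt{kL}=\big(\epsilon\sqrt{u/2}+o(1)\big)\sqrt M.$$
Apply Lemma 5(b) to the Gaussian matrix $[G,\ w]$. Together with (21), it gives
$$(1-\epsilon)^2\big(M+\|\Delta\|^2\big)\le\|w+B\Delta\|^2\le(1+\delta+o(1))e^uM.$$
Thus $\|\hat X-X\|^2\le(P+C_u\delta)M$. In the original units, this reads $\|\hat x-x^0\|^2\le(e^u-1+C_u\delta)N\sigma^2$.

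It remains to treat the exceptional event, whose probability is at most $e^{-ck^{1/3}}$. The point $A^Ty$ is always feasible in (11), so $\|\hat x\|\le\|A^Ty\|_1\le\sqrt N\|y\|$. By the Cauchy–Schwarz inequality, this event contributes at most $CNe^{-ck^{1/3}/2}$ to the MSE. That is $o(\sigma^2)$ because $k\ge\log^4(N/\sigma)$. ∎

## Appendix E: Mathematical Tools

**Lemma 2.** *Suppose that $\mathsf{mse}(A,\ell)<\infty$, and let $\varepsilon>0$. There are positive weights $\omega$ such that $\ell(y-Ax)+\|x\|_\omega$ has a unique minimizer for almost every $y$, with MSE at most $\mathsf{mse}(A,\ell)+\varepsilon$. A unique minimizer has at most $M$ nonzero entries.*

*Proof:* For fixed $y$, the optimal value is concave in $\omega$, and each minimizer $x$ supplies the supergradient $(|x_j|)_j$. At a point of differentiability, all minimizers therefore have the same absolute values. Since they form a convex set, they coincide. By Fubini's theorem, almost every $\omega$ gives uniqueness for almost every $y$.

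Choose such an $\omega$ in $[1+\zeta,1+2\zeta]^N$, and call the minimizer $\hat x^\omega$. Let $\hat x$ solve (5). Adding the two optimality inequalities gives
$$\sum_j(\omega_j-1)|\hat x^\omega_j|\le\sum_j(\omega_j-1)|\hat x_j|,$$
and so $\|\hat x^\omega\|_1\le2\|\hat x\|_1$. Along a sequence $\zeta\to0$, every limit point of $\hat x^\omega$ solves (5), by lower semicontinuity. The reverse Fatou lemma proves the MSE claim.

Finally, suppose that the columns on the support of a minimizer are dependent. Along the corresponding kernel direction, the data fit is constant and the penalty is locally affine. The minimizer is then not unique. ∎

**Lemma 3.**

*(a) Every function $f$ of the form (12) satisfies $\mathbb E(f(X+Z/\sqrt\gamma)-X)^2\ge R(\gamma)$.*

*(b) The function $R$ is nonincreasing, and it is continuous on $(0,\infty)$. Moreover, $R(\gamma)\ge\rho/(1+\gamma)$ and $\liminf_{\gamma\to\infty}\gamma R(\gamma)\ge D$.*

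*(c) We have $0\le\rho-R(\gamma)\le Ce^{-c/\gamma}$.*

*Proof:* (a) Write $n=Z/\sqrt\gamma$ and $z=X+n$. Put $\Phi(t)=\mathbb E[(z-t)_+^2-2X(z-t)_+]$, with $\Phi(\infty)=0$. The two terms of (12) have disjoint supports, so by symmetry the risk of $f$ is $\rho+\Phi(t_+)+\Phi(-t_-)$. For $t\le0$,
$$\Phi'(t)=-2\,\mathbb E[(n-t)\mathbf 1\{z>t\}]<0.$$
Hence the risk is at least $\rho+2\min_{0\le t\le\infty}\Phi(t)=R(\gamma)$. This also shows that an optimal threshold is positive.

(b) Adding independent Gaussian noise to $z$ only shifts the thresholds at random, so (a) gives monotonicity. Continuity follows from joint continuity of the risk in $(\gamma,t)\in(0,\infty)\times[0,\infty]$. The quantity $\rho/(1+\gamma)$ is the Bayes risk when it is known whether $X=0$.

For the last claim, write an optimal threshold as $\theta/\sqrt\gamma$, and pass to a subsequence along which $\theta$ converges in $[0,\infty]$. By Fatou's lemma, the lower limit of $\gamma R(\gamma)$ is at least $\rho(1+\theta^2)+(1-\rho)\mathbb E(|Z|-\theta)_+^2$, evaluated at the limiting $\theta$. This is at least $D$.

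(c) Put $\theta=t/\sqrt{1+1/\gamma}$. By Gaussian integration by parts, threshold $t$ improves on the zero estimate by at most
$$\rho\big[2\Pr(|Z|>\theta)-\gamma^{-1}\mathbb E(|Z|-\theta)_+^2\big].$$
Since $\mathbb E(|Z|-\theta)_+^2\ge c(1+\theta)^{-2}\Pr(|Z|>\theta)$, this is positive only if $(1+\theta)^2\ge c/(2\gamma)$. The Gaussian tail bound finishes the proof. ∎

**Lemma 4** ([18, Theorem 1.5 and Section 4.1]). *Let $E$ be a real symmetric matrix with zero diagonal and columns $E_j$. Let $S$ contain each index independently with probability $\rho$. Then, for an absolute constant $C$,*
$$\mathbb E\|E_{SS}\|_{\infty\to1}\le C\Big(\rho^2\|E\|_{\infty\to1}+\rho^{3/2}\sum_j\|E_j\|\Big).$$

**Lemma 5** ([19], [20]). *Let $G$ be an $m\times n$ standard Gaussian matrix, let $g\in\mathbb R^n$ be standard Gaussian, and let $t>0$. Each of the following holds with probability at least $1-2e^{-t^2/2}$.*

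*(a) If $m\ge n$, all singular values of $G$ are within $\sqrt n+t$ of $\sqrt m$.*

*(b) For a fixed set $\mathcal T$ of unit vectors with Gaussian width $W=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, we have $\inf_{v\in\mathcal T}\|Gv\|\ge\sqrt{m-1}-W-t$.*

*(c) A fixed $1$-Lipschitz function of $g$ is within $t$ of its mean.*
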